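\documentclass[12pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\In}{\mathbb I}
\newcommand{\nX}{\mathbf X_n}
\newcommand{\bP}{\bar\Phi}

\title[Calibration of Bayesian Chance Constraints]{Convex Bayesian Chance Constrained Optimization: Frequentist Calibration at Most Parameters and Sharp Gaussian Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

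\begin{abstract}
The solution of a Bayesian joint chance constrained program is feasible with posterior probability $\beta$. We ask whether it is also feasible with probability $\beta$ under repeated sampling, although it was optimized on the same data. We treat programs with a known convex cost and constraints that are jointly convex in the decision and a $q$-dimensional parameter. For $n$ Gaussian observations with any known covariance and a flat prior, the mean squared difference between the two probabilities, taken over a Gaussian neighborhood of any parameter value, is $O(\sqrt{q/n})$. With $m$ uncertain right-hand sides it is also $O(\log (2m)/\sqrt n)$, whatever $q$ is. Otherwise the program enters only through the logarithm of the factor by which its Lagrange multiplier varies, and through the probability of the data sets excluded in measuring that factor. Both thresholds, $n\asymp q$ and $n\asymp\log^2m$, are sharp: below them, solutions can be infeasible with probability tending to one. In fixed dimension, for any model with a Bernstein--von Mises limit and under Slater's condition, the feasibility probability converges to $\beta$ wherever the nominal optimal value has a nonzero gradient. We also determine which asymptotically Gaussian variational posteriors remain safe.
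\end{abstract}

\maketitle

\section{Introduction}
Suppose that a decision maker wishes to solve
\begin{equation}\tag{TP}
\min_{x\in\cX}\ f(x)\quad\text{s.t.}\quad g_j(x,\xi_0)\le 0,\quad j=1,\dots,m,
\end{equation}
where $\cX\subseteq\R^p$, and the parameter $\xi_0\in\R^q$ is known only through data $\nX$. Jaiswal, Honnappa and Rao \cite{JHR} study the Bayesian joint chance constrained program
\begin{equation}\tag{BJCCP}
\min_{x\in\cX}\ f(x)\quad\text{s.t.}\quad \Pi\big(g_j(x,\xi)\le0,\ j=1,\dots,m\,\big|\,\nX\big)\ge\beta,
\end{equation}
in which $\Pi(\cdot|\nX)$ is the posterior. They also study the program (VBJCCP), in which a variational Bayes (VB) approximation replaces it. Their results concern the convexity of these programs, the convergence of the optimal value under one constraint, and the rejection of any fixed infeasible decision.

This leaves open what $\beta$ promises. Let $\hat x$ solve (BJCCP), and let $\cC(\xi_0)$ be the probability, over data generated from $\xi_0$, that $\hat x$ is feasible for (TP). One would like $\cC(\xi_0)\approx\beta$. Consistency does not give this, since $\hat x$ typically lies within sampling error of the true boundary. Nor does the Bernstein--von Mises theorem by itself. The parameters for which $\hat x$ is feasible form a credible set whose shape the optimizer has chosen, after seeing the data, to be as cheap as possible.

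Bayes' formula controls the \emph{mean} of $\cC$ under a proper prior, but not its spread. For example, let there be a single decision, feasible on a periodic subset of $\R$ with a very short period. Its posterior probability of feasibility is nearly constant, while $\cC$ takes only the values $0$ and $1$.

We show that convexity prevents this. Our setting is the class for which Pr\'ekopa's theorem makes the chance constraint convex (\cite{Prekopa}, \cite[Proposition 3.1]{JHR}): the feasible pairs $(x,\xi)$ form a convex set. We take $\beta\in(1/2,1)$. The contributions are as follows.

\begin{enumerate}
\item \emph{Finite sample calibration} (Theorem~\ref{thm:main}). Take $n$ observations from $\cN(\xi_0,\Sigma)$, with $\Sigma$ known, and a flat prior. Suppose that the multiplier of the chance constraint is positive and varies by at most a factor $\kappa$. Then for every center $\bar\xi$ and every radius $r\ge n^{-1/2}$,
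\[
\int(\cC-\beta)^2\,d\cN(\bar\xi,r^2\Sigma)\ \le\ \frac{16\,(1+\log\kappa)\,\omega}{r\sqrt n}.
\]
Here $\omega=\sqrt q$ in general, and $\omega=\min\{\sqrt q,11\log(2m)\}$ for $m$ uncertain right-hand sides. The condition on the multiplier is needed only near a set of high probability, at the cost of an additive term. The bound does not involve the number of decision variables, and it requires neither smoothness nor a unique solution.

\item \emph{Sharpness} (Theorem~\ref{thm:sharp}). For bounded $\kappa$ and $r=1$, the order $\sqrt{q/n}$ cannot be improved. The average feasibility probability can tend to zero when $n\ll q$. It can do so for linear programs when $\log m\le n\ll\log^2m$.

\item \emph{General models and VB} (Theorem~\ref{thm:point}). Fix a program whose cost has compact sublevel sets, and assume a Bernstein--von Mises limit and Slater's condition. Then $\cC(\xi_0)\to\beta$ whenever the value of (TP) has a nonzero gradient at $\xi_0$. An asymptotically Gaussian variational posterior is safe for all such programs exactly when its covariance dominates the sampling covariance. Whether or not it is safe, the exact posterior, computed from the same data, consistently estimates the feasibility probability of the VB solution.
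\end{enumerate}

The main proof has two ingredients. First, the Bregman divergence of the optimal value dominates a Wasserstein distance between the credible sets selected for two data sets. A convex function of bounded slope has limited total curvature, so the selected set cannot change shape very often. Second, a dimension-free Gaussian inequality converts this average stability into a bound on the spread of $\cC$.

\subsection{Relevant Literature}
Frequentist feasibility is usually obtained by making the whole estimated feasible set safe, as in \cite{LA}, which requires margins that grow with the dimension. Lam and Qian \cite{LQ} review this approach and avoid its cost by validating a path of solutions on held-out data. Thind et al.\ \cite{SRC} show that marginal coverage need not protect the decision an optimizer returns, and they certify that decision on held-out objectives. The scenario approach \cite{CG} gives exact guarantees for the optimizer, but it needs samples of the uncertain quantity itself, which are not available for a fixed parameter. Our results concern the unmodified Bayesian solution and use no held-out data.

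Besides \cite{JHR}, the closest work is by Gupta \cite{Gupta}. He constructs small ambiguity sets with a posterior guarantee and proves asymptotic frequentist properties of the resulting robust solutions. We treat the joint posterior constraint itself, in finite samples and growing dimension.

That credible sets can mislead in the absence of structure is the false confidence phenomenon \cite{BMF}. The role of differentiability in inference on a scalar function of a parameter is studied in \cite{KMPV}. Averages of coverage against smooth densities appear in Woodroofe's very weak expansions \cite{Woodroofe}; we bound the mean square, so over- and undercoverage cannot cancel. The principle that stable selection preserves validity is developed, for randomized selection rules, in \cite{ZJ}. Our tools include McCann's displacement interpolation \cite{McCann}, Loeper's comparison of Wasserstein and negative Sobolev distances \cite{Loeper}, and the Gaussian perimeter bounds of Ball \cite{Ball} and Nazarov \cite{Nazarov,CCK}.

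Section~\ref{sec:not} fixes notation, and Section~\ref{sec:model} describes the program and its stability. Section~\ref{sec:cal} proves the three theorems, and Section~\ref{sec:app} applies them to staffing. Auxiliary results are proved in Section~\ref{sec:proofs}.

\section{Notations and Definitions}\label{sec:not}
We write $|\cdot|$ for the Euclidean norm, $\In_T$ for an indicator, and $\gamma$ for the standard Gaussian measure on $\R^q$. The univariate normal density, distribution function and tail are $\phi$, $\Phi$ and $\bP$. Throughout, $\beta\in(1/2,1)$, $b=\log(1/\beta)$ and $z_\beta=\Phi^{-1}(\beta)$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\beta$.

\begin{definition}[Safe set and feasibility probability]
The safe set of a decision $x$ is $S_x=\{\xi:g_j(x,\xi)\le0\text{ for all }j\}$. The feasibility probability of a measurable decision rule $\hat x$ is $\cC(\xi_0)=P_{\xi_0}(\xi_0\in S_{\hat x})$. Returning no decision counts as a failure.
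\end{definition}

\begin{definition}[Transport distance between sets]
For sets $T,T'$ of positive Gaussian measure, $\cW(T,T')$ is the quadratic Wasserstein distance between $\gamma(\cdot|T)$ and $\gamma(\cdot|T')$.
\end{definition}

\begin{definition}[Negative Sobolev norm]
Let $h\in L^2(\gamma)$ have mean zero, and let $h_j$ be its Hermite component of degree $j$. Then
\[
\|h\|_{-1}^2=\sum_{j\ge1}\frac{\|h_j\|_2^2}{j}
=\sup\Big\{\Big(\int h\varphi\,d\gamma\Big)^2:\ \varphi\text{ a polynomial},\ \int|\nabla\varphi|^2d\gamma\le1\Big\}.
\]
\end{definition}

We use four known facts.
\begin{enumerate}
\item[(F1)] \cite{McCann} Let $(X_0,X_1)$ be the optimal quadratic coupling of two Lebesgue densities $\varrho_0,\varrho_1$ with finite second moments. Then $X_t=(1-t)X_0+tX_1$ has a density $\varrho_t$, and $\varrho_t(X_t)\le\varrho_0(X_0)^{1-t}\varrho_1(X_1)^t$ almost surely. This is the Monge--Amp\`ere equation combined with the concavity of $\log\det$.
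\item[(F2)] \cite{Nazarov}, \cite[Theorem 2]{CCK} For unit vectors $a_1,\dots,a_m$, increasing every $t_j$ by $\epsilon$ increases $\gamma\{z:a_j\cdot z\le t_j\ \forall j\}$ by at most $N_m\epsilon$, where $N_m=\sqrt{2\log m}+2$.
\item[(F3)] The $\epsilon$-neighborhood $T^\epsilon$ of a convex set $T$ satisfies $\gamma(T^\epsilon)\le\gamma(T)+4q^{1/4}\epsilon$ \cite{Ball}, and $\Phi^{-1}(\gamma(T^\epsilon))\ge\Phi^{-1}(\gamma(T))+\epsilon$ \cite{Borell}.
\item[(F4)] \cite{Ehrhard} For convex $T$, the function $y\mapsto\Phi^{-1}(\gamma(T-y))$ is concave.
\end{enumerate}
Note also that, by separation, a closed convex set with $\gamma(T)\ge1/2$ contains the origin.

\section{Convex Bayesian Chance Constrained Optimization}\label{sec:model}
The following assumption holds throughout.

\begin{assumption}[Convexity]\label{as:cvx}
The set $\cX$ is closed and convex, $f:\cX\to\R$ is convex and continuous, and $\{(x,\xi)\in\cX\times\R^q:\xi\in S_x\}$ is closed and convex.
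\end{assumption}

We say that the program has \emph{$m$ uncertain right-hand sides} if
\[
S_x=\{\xi:a_j\cdot\xi\le h_j(x),\ j=1,\dots,m\}
\]
for nonzero vectors $a_j$ and concave functions $h_j$. In that case put $\omega=\min\{\sqrt q,11\log(2m)\}$. Otherwise put $\omega=\sqrt q$.

\begin{assumption}[Gaussian model]\label{as:gauss}
The data have a sufficient statistic $Y\sim\cN(\xi_0,\Sigma_n)$, with $\Sigma_n$ known and positive definite. The prior is flat, so the posterior is $\cN(Y,\Sigma_n)$.
\end{assumption}

This includes Gaussian linear regression with any full-rank design. To say what ``most parameters'' means, fix any $\bar\xi\in\R^q$ and $\tau\ge1$, and let
\[
\Gamma_\tau=\cN(\bar\xi,\tau^2\Sigma_n).
\]
This measure perturbs $\bar\xi$ by about $\tau$ standard errors. It is not used in computing the decision. If $\Sigma_n=\Sigma/n$, the radius $r$ of the introduction corresponds to $\tau=r\sqrt n$. We write $\Pp$ and $\E$ for the joint law of $\xi_0\sim\Gamma_\tau$ and the data.

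After an affine change of parameter, we assume that $\Sigma_n=I$, $\bar\xi=0$ and $|a_j|=1$. When $Y=y$, (BJCCP) becomes
\begin{equation}\label{eq:prog}
V(y)=\inf\{f(x):x\in\cX,\ R(x,y)\le b\},\qquad R(x,y)=-\log\gamma(S_x-y).
\end{equation}
By Pr\'ekopa's theorem $R$ is jointly convex, and so $V$ is convex. A \emph{multiplier} at $y$ is a number $\mu\ge0$ such that
\begin{equation}\label{eq:mult}
V(y)\le f(x')+\mu\,(R(x',y)-b)\quad\text{whenever }R(x',y)<\infty.
\end{equation}
By Lagrange duality, a multiplier exists if $V(y)$ is finite and some decision has $R(x,y)<b$. If $\mu>0$, every solution has $R(x,y)=b$.

\subsection{Stability of the safe set}
The solution of \eqref{eq:prog} need not be unique or stable. Its safe set is better behaved.

\begin{lemma}\label{lem:stab}
Let $x$ solve \eqref{eq:prog} at $y$ with multiplier $\mu$, and put $\zeta=\mu\nabla_yR(x,y)$. For all $(x',y')$ with $R(x',y')<\infty$,
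\[
f(x')+\mu\,(R(x',y')-b)\ \ge\ V(y)+\zeta\cdot(y'-y)+\frac\mu2\,\cW(S_x-y,\,S_{x'}-y')^2 .
\]
In particular, $\zeta$ is a subgradient of $V$ at $y$. If $x'$, $\mu'$, $\zeta'$ are the corresponding objects at $y'$, then
\begin{equation}\label{eq:mono}
\tfrac12(\mu+\mu')\,\cW(S_x-y,\,S_{x'}-y')^2\le(\zeta-\zeta')\cdot(y-y').
\end{equation}
\end{lemma}

To bound $\zeta$ we introduce a seminorm. If $\omega=\sqrt q$, let $\|v\|_*=|v|$ and call every closed convex set \emph{admissible}. Otherwise let $\|v\|_*=2N_m\max_j|a_j\cdot v|$, and call the sets $\{z:a_j\cdot z\le t_j\ \forall j\}$ admissible. In both cases, translates and dilates of safe sets are admissible.

\begin{lemma}\label{lem:sets}
We have $\int\|v\|_*\gamma(dv)\le\omega$. Moreover, let $T,T'$ be admissible sets of positive measure, and let $v\in\R^q$.
\begin{enumerate}
\item[(a)] $\gamma(T\triangle(T+v))\le\|v\|_*$.
\item[(b)] If $\gamma(T)\ge1/2$ and $\rho=\tau/\sqrt{1+\tau^2}$, then $\gamma\big(T\triangle(T/\rho+v/\tau)\big)\le(\omega+\|v\|_*)/\tau$.
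\item[(c)] $\gamma(T\triangle T')\le11\,\big(\omega\,\cW(T,T')^2\big)^{1/3}$.
\item[(d)] If $\gamma(T)=\gamma(T')=\beta$, then $\|\In_T-\In_{T'}\|_{-1}^2\le\beta\,\cW(T,T')^2$.
\end{enumerate}
\end{lemma}

Since $\gamma(S_x-y)\ge\beta$ at a solution, part (a) gives
\begin{equation}\label{eq:slope}
\zeta\cdot v\le\mu\|v\|_*/\beta\quad\text{for all }v.
\end{equation}

\subsection{The multiplier}
If the multiplier vanishes, the chance constraint need not determine the safe set. For a constant cost, for instance, every feasible decision is optimal. We therefore impose the following condition.

\begin{assumption}\label{as:price}
There are a nonempty closed set $\Omega\subseteq\R^q$ and numbers $\Lambda>0$, $\kappa\ge1$ with the following property. At every point of $U=\{y:\operatorname{dist}(y,\Omega)<1\}$, program \eqref{eq:prog} has a solution and a multiplier in $[\Lambda,\kappa\Lambda]$.
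\end{assumption}

Only $\log\kappa$ will matter, so crude estimates suffice.

\begin{proposition}\label{prop:price}
Let $x$ solve \eqref{eq:prog} at $y$ with multiplier $\mu$.
\begin{enumerate}
\item[(a)] If some decision of cost at most $V(y)+\Delta_+$ has posterior feasibility probability at least $\sqrt\beta$, then $\mu\le2\Delta_+/b$. If some decision of cost at most $V(y)-\Delta_-$ has posterior feasibility probability at least $e^{-H}$, with $H>0$, then $\mu\ge\Delta_-/H$.
\item[(b)] For $m$ uncertain right-hand sides, let $J(t)=\inf\{f(x'):h_j(x')\ge h_j(x)+t\ \forall j\}$. If both one-sided derivatives of $J$ at $0$ lie in $[c_-,c_+]$, then
\[
\beta c_-/N_m\le\mu\le\beta c_+/\phi(z_\beta).
\]
\end{enumerate}
\end{proposition}

For example, if the hypotheses of (a) hold on $U$ with $\Delta_+/\Delta_-$ and $H$ polynomial in $n$, then $\log\kappa$ is of order at most $\log n$. The cheaper decision may thus have an exponentially small posterior probability of being feasible.

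\section{Frequentist Analysis}\label{sec:cal}
\subsection{Finite sample calibration}
We need one more lemma. Let $G,W,G'$ be independent with law $\gamma$, and let $G_\delta=(1-\delta)G+\sqrt{1-(1-\delta)^2}\,G'$.

\begin{lemma}\label{lem:hermite}
Let $F\in L^2(\gamma\otimes\gamma)$ satisfy $\int F(g,w)\gamma(dw)=0$ for all $g$, and put
\[
\mathcal E(F)=\liminf_{\delta\downarrow0}\frac1{2\delta}\,\E\|F(G,\cdot)-F(G_\delta,\cdot)\|_{-1}^2 .
\]
Then
\[
\E\Big[\E\big[F(G,W)\,\big|\,\tau G+W\big]^2\Big]\le\frac{\E\|F(G,\cdot)\|_{-1}^2+\mathcal E(F)}{\tau^2}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:cvx}--\ref{as:price}, let $\hat x=x(Y)$ be any measurable rule that solves (BJCCP) whenever $Y\in U$. Then
\[
\int(\cC-\beta)^2\,d\Gamma_\tau\ \le\ \frac{16\,(1+\log\kappa)\,\omega}{\tau}+4\,\Pp(Y\notin\Omega).
\]
\end{theorem}

By Chebyshev's inequality, $|\cC(\xi_0)-\beta|\le\epsilon$ outside a set whose $\Gamma_\tau$-measure is at most $\epsilon^{-2}$ times this bound.

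\begin{proof}
Put $s=\sqrt{1+\tau^2}$, $\rho=\tau/s$ and $\pi_0=\Pp(Y\notin\Omega)$. Under $\Pp$, the law of $\xi_0$ given $Y$ is $\cN(\rho^2Y,\rho^2I)$. We can therefore write
\begin{equation}\label{eq:repr}
Y=sG,\qquad \xi_0=\rho(\tau G+W),\qquad \xi_0-Y=\rho\,(W-G/\tau).
\end{equation}
For $y\in U$, let $T(y)=S_{x(y)}-y$, so that $\gamma(T(y))=\beta$. Let $\mu(y)\in[\Lambda,\kappa\Lambda]$ be a multiplier, and let $\zeta(y)$ be as in Lemma~\ref{lem:stab}. Since $\zeta=\nabla V$ almost everywhere on $U$, it is Lebesgue measurable.

\emph{Step 1: the safe set is stable on average.} Let $Y'=sG_\delta$. We claim that
\begin{equation}\label{eq:energy}
\E\big[\cW(T(Y),T(Y'))^2;\ Y,Y'\in U\big]\le4\delta s\,\omega\,(1+\log\kappa)/\beta .
\end{equation}
Let $M(y)$ be the least $t\ge\Lambda$ such that $\zeta(y)\cdot v\le t\|v\|_*/\beta$ for all $v$. By \eqref{eq:slope}, $M\le\mu\le\kappa\Lambda$. Put $U_t=\{y\in U:M(y)\le t\}$. If this set is nonempty, define
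\[
V_t(z)=\sup_{y\in U_t}\{V(y)+\zeta(y)\cdot(z-y)\}.
\]
The affine functions in the supremum lie below $V$ and are $(t/\beta)$-Lipschitz for $\|\cdot\|_*$. So $V_t$ is finite, convex and equally Lipschitz on $\R^q$. At each $y\in U_t$ it has the subgradient $\zeta(y)$, so $\nabla V_t=\zeta$ almost everywhere on $U_t$.

Let $B=(\zeta(Y)-\zeta(Y'))\cdot(Y-Y')$. The gradient of $V_t$ is monotone, the pair $(Y,Y')$ is exchangeable, and $\E[Y'|Y]=(1-\delta)Y$. Hence
\begin{align*}
\E[B;\ Y,Y'\in U_t]&\le\E\big[(\nabla V_t(Y)-\nabla V_t(Y'))\cdot(Y-Y')\big]\\
&=2\delta\,\E[\nabla V_t(Y)\cdot Y]\ \le\ 2\delta st\,\omega/\beta .
\end{align*}
For $Y,Y'\in U=U_{\kappa\Lambda}$, inequality \eqref{eq:mono} gives
\[
\cW(T(Y),T(Y'))^2\le\frac{2B}{\max\{M(Y),M(Y')\}}
=2B\Big(\frac1{\kappa\Lambda}+\int_\Lambda^{\kappa\Lambda}\In_{\{Y,Y'\in U_t\}}\frac{dt}{t^2}\Big).
\]
Taking expectations proves \eqref{eq:energy}.

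\emph{Step 2: stability gives concentration.} Let $\chi(y)=(1-\operatorname{dist}(y,\Omega))_+$, which vanishes outside $U$, and define
\[
F(g,w)=\chi(sg)\,\big(\In_{T(sg)}(w)-\beta\big).
\]
This has mean zero in $w$, and $\|F(g,\cdot)\|_{-1}^2\le\beta(1-\beta)\le1/4$. For $\chi\ge\chi'$ we have the identity
\[
\chi(\In_T-\beta)-\chi'(\In_{T'}-\beta)=\chi'(\In_T-\In_{T'})+(\chi-\chi')(\In_T-\beta).
\]
Together with Lemma~\ref{lem:sets}(d), it gives
\[
\|F(G,\cdot)-F(G_\delta,\cdot)\|_{-1}^2\le2\beta\,\cW(T(Y),T(Y'))^2\,\In_{\{Y,Y'\in U\}}+\tfrac12(\chi(Y)-\chi(Y'))^2.
\]
By the Hermite expansion, $\E(\chi(Y)-\chi(Y'))^2\le2\delta s^2\E|\nabla\chi(Y)|^2$. This is at most $2\delta s^2\pi_0$, because $|\nabla\chi|\le1$ and $\nabla\chi=0$ almost everywhere on $\Omega$. With \eqref{eq:energy} we obtain
\[
\mathcal E(F)\le4s\omega(1+\log\kappa)+s^2\pi_0/2.
\]
Since $s^2\le2\tau^2$, Lemma~\ref{lem:hermite} and \eqref{eq:repr} yield
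\begin{equation}\label{eq:step2}
\E\big[\E[F|\xi_0]^2\big]\le\frac1{4\tau^2}+\frac{4\sqrt2\,\omega(1+\log\kappa)}\tau+\pi_0 .
\end{equation}

\emph{Step 3: comparison with feasibility.} Let $I$ be the indicator of $\xi_0\in S_{\hat x}$. For $Y\in\Omega$, \eqref{eq:repr} shows that $I=1$ exactly when $W\in T(Y)/\rho+G/\tau$, while $F+\beta=\In_{T(Y)}(W)$. For every $Y$ we have $|I-\beta-F|\le1$. Lemma~\ref{lem:sets}(b), applied conditionally on $G$, gives
\[
\E(I-\beta-F)^2\le2\omega/\tau+\pi_0.
\]
Since $\cC(\xi_0)=\E[I|\xi_0]$,
\[
\int(\cC-\beta)^2d\Gamma_\tau\le2\,\E\big[\E[F|\xi_0]^2\big]+4\omega/\tau+2\pi_0.
\]
Now use \eqref{eq:step2}, $\omega,\tau\ge1$ and $\frac12+8\sqrt2+4<16$.
\end{proof}

The proof extends to the posterior expected costs allowed in \cite{JHR}. Suppose that $f(x,\xi)$ is jointly convex, and $K\Lambda$-Lipschitz in $\xi$ for $\|\cdot\|_*$. Replace $f(x)$ by $\bar f(x,y)=\E f(x,y+W)$. The proof of Lemma~\ref{lem:stab} applies with $\zeta=\nabla_y\bar f+\mu\nabla_yR$. Inequality \eqref{eq:slope} then gains a factor $1+K$, and so does the first term of the bound.

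The next corollary covers other priors, variational posteriors and Monte Carlo approximations, provided that they are accurate on safe sets. The approximate program need not be convex.

\begin{corollary}\label{cor:approx}
Let $0<\eta<\min\{\beta-\frac12,1-\beta\}$, and let Assumptions~\ref{as:cvx}--\ref{as:price} hold at level $\beta+\eta$. Let $Q$ be a probability measure computed from the data and independent randomness, and let $\tilde x$ be a decision computed likewise. Suppose that, with $\Pp$-probability at least $1-\eta$,
\[
\sup_x|Q(S_x)-\Pi(S_x|\nX)|\le\eta
\]
and $\tilde x$ minimizes $f$ subject to $Q(S_x)\ge\beta$. Then the feasibility probability $\tilde\cC$ of $\tilde x$ satisfies
\[
\int(\tilde\cC-\beta)^2d\Gamma_\tau\le C\Big(\frac{(1+\log\kappa)\,\omega}\tau+\Pp(Y\notin\Omega)+(\omega\eta)^{1/3}\Big).
\]
\end{corollary}

\begin{proof}
Let $x(Y)$ solve \eqref{eq:prog} at level $\beta+\eta$, and put $\tilde T=S_{\tilde x}-Y$. Work on the stated event, with $Y\in\Omega$. There $x(Y)$ is feasible for the $Q$-program, so $f(\tilde x)\le f(x(Y))$. Also $\gamma(\tilde T)\ge\beta-\eta$. Lemma~\ref{lem:stab} with $y'=y$ gives
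\begin{equation}\label{eq:near}
\cW(T(Y),\tilde T)^2\le2\log\frac{\beta+\eta}{\beta-\eta}\le8\eta .
\end{equation}
By sufficiency, $W$ in \eqref{eq:repr} is independent of $(Y,Q,\tilde x)$. Apply Lemma~\ref{lem:sets}(b) to both sets, and then Lemma~\ref{lem:sets}(c). The two feasibility indicators differ with probability at most $4\omega/\tau+22(\omega\eta)^{1/3}+\eta+\Pp(Y\notin\Omega)$. The claim follows from Theorem~\ref{thm:main} at level $\beta+\eta$.
\end{proof}

\subsection{Sharpness}
For bounded $\kappa$, Theorem~\ref{thm:main} gives calibration when $\tau\gg\omega$. Neither term in the definition of $\omega$ can be reduced in order.

\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{as:gauss}, there are programs satisfying Assumptions~\ref{as:cvx} and~\ref{as:price}, with $\kappa\le C$, that have the following properties.
\begin{enumerate}
\item[(i)] For every $q$, there is a linear program in one variable, with $\Omega=\R^q$, such that $\int(\cC-\beta)^2d\Gamma_\tau\ge c\sqrt q/\tau$ for all $\tau\ge\sqrt q$.
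\item[(ii)] If $q\to\infty$ and $1\le\tau=o(\sqrt q)$, there are programs with two quadratic constraints such that $\Pp(Y\notin\Omega)\to0$ and $\int\cC\,d\Gamma_\tau\to0$.
\item[(iii)] If $m=2q\to\infty$ and $\sqrt{\log m}\le\tau=o(\log m)$, there are linear programs with $m$ uncertain right-hand sides such that $\Pp(Y\notin\Omega)\to0$ and $\int\cC\,d\Gamma_\tau\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $Z=Y-\xi_0$. In each example the cost is coercive on the closed feasible set, and strictly feasible decisions exist. So solutions and multipliers exist.

\smallskip
\emph{Part (i).} Let $\{a_j\}$ be a maximal family of unit vectors with pairwise inner products at most $1/2$. Put $h(\xi)=\max_ja_j\cdot\xi$. By maximality, $h(\xi)\ge|\xi|/2$. The program is to minimize $x\in\R$ subject to $h(\xi)\le x$.

With $H(x)=\gamma(x\{h\le1\}-y)$, the multiplier is $\beta/H'(V(y))$. By (F3), $H'(V(y))\ge\phi(z_\beta)$. Differentiating the dilation gives
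\[
xH'(x)=\int_{x\{h\le1\}-y}\big(q-|w|^2-w\cdot y\big)\gamma(dw)\le\sqrt{2q}+|y|.
\]
Also $2V(y)$ is at least the median of $|y+W|$, which is at least $c(|y|+\sqrt q)$. So the multiplier is of order $1$ for all $y$.

Call $\xi$ a \emph{near tie} if the two largest values of $a_j\cdot\xi$ differ by at most $1$. Let $K_j=\{v:a_j\cdot v=h(v)\}$ and $\epsilon=1/(2\tau)$. If $v\in K_j\setminus(K_j+\epsilon a_j)$, then $(a_j-a_k)\cdot v\le2\epsilon$ for some $k\ne j$, so $\tau v$ is a near tie. Moreover,
\[
\gamma(K_j+\epsilon a_j)=\int_{K_j}e^{-\epsilon a_j\cdot v-\epsilon^2/2}\,\gamma(dv)\le\int_{K_j}e^{-\epsilon|v|/2}\,\gamma(dv).
\]
Summing over $j$, the near ties have $\Gamma_\tau$-measure at least $1-\E e^{-|G|/(4\tau)}\ge c\sqrt q/\tau$.

It remains to show that $\cC\ge\beta+c$ at a near tie $\xi_0$. Let $j$ and $k$ index the largest and second largest values. The solution is feasible if $\Pi(h(\xi)\le h(\xi_0)|Y)<\beta$. This posterior probability is at most
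\[
P(Z)=\gamma\{w:a_j\cdot(Z+w)\le0,\ a_k\cdot(Z+w)\le1\}.
\]
We have $P(Z)<\beta$ on the event $a_j\cdot Z>-z_\beta$, which has probability $\beta$. Since $a_j\cdot a_k\in[-1,1/2]$, there is a constant $c_1\in(0,1)$ with $\gamma\{a_j\cdot w\le z_\beta,\ a_k\cdot w>z_\beta+3\}\ge c_1$. On the disjoint event
\[
-z_\beta-c_1<a_j\cdot Z\le-z_\beta,\qquad a_k\cdot Z\ge-z_\beta-2,
\]
we get $P(Z)\le\Phi(z_\beta+c_1)-c_1<\beta$. Given the first condition, the second has probability at least $1/2$. So this event has probability at least $c$.

\smallskip
\emph{Part (ii).} Minimize $t_1+t_2$ over $(v,t_1,t_2)\in\R^{q+2}$ subject to
\[
|\xi-v|^2\le t_1,\qquad|\xi-2v|^2\le t_2 .
\]
Put $d_k=|y-kv|$, $e=v-3y/5$ and $\ell=|y|+\sqrt q$. Then $d_1^2+d_2^2=|y|^2/5+5|e|^2$. Under the posterior, $|\xi-kv|^2$ has mean $d_k^2+q$ and variance $4d_k^2+2q$. A median lies within one standard deviation of the mean, so every feasible decision has
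\[
t_k\ge d_k^2+q-C(\ell+|e|).
\]
By Chebyshev's inequality, the decision with $e=0$ and $t_k=d_k^2+q+C\ell$ has posterior feasibility probability at least $\sqrt\beta$. Comparing the two bounds shows that, at a solution,
\[
V(y)=|y|^2/5+2q+O(\ell),\qquad|e|^2=O(\ell),\qquad t_2\le d_2^2+q+O(\ell).
\]
Proposition~\ref{prop:price}(a) gives $\mu\le C\ell$. Inequality \eqref{eq:slope} gives $\mu/\beta\ge|\zeta|\ge(V(y)-V(0))/|y|$. Take $\Omega=\{y:s\sqrt q/2\le|y|\le2s\sqrt q\}$. Then $\Pp(Y\notin\Omega)\to0$, and $\mu\asymp s\sqrt q$ on $U$ for large $q$.

Finally, $Y-2v=-Y/5-2e$, so
\[
|\xi_0-2v|^2=d_2^2+|Z|^2+\tfrac25\,Y\cdot Z+4\,e\cdot Z .
\]
Since $\tau=o(\sqrt q)$, both $|Z|^2/q$ and $Y\cdot Z/q$ tend to $1$ in probability, while $\ell/q$ and $|e||Z|/q$ tend to $0$. Thus $|\xi_0-2v|^2\ge t_2+\frac25q-o_{\Pp}(q)$, and the second constraint fails with probability tending to one.

\smallskip
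\emph{Part (iii).} Let $L=\log q$ and $k=s\sqrt L$. Minimize $\sum_{i\le q}(2u_i-l_i-k)_+$ subject to $l_i\le\xi_i\le u_i$ for all $i$. With epigraph variables this is a linear program.

Let $N(t)=\#\{i:y_i>t\}$. Let $\Omega$ be the closure of the set of $y$ for which $N(t)$ is within a factor $2$ of $q\bP(t/s)$ at all integers $t\in[0,k+3]$. These means are at least $q^{1/2-o(1)}$, so Chebyshev's inequality gives $\Pp(Y\notin\Omega)\to0$. Since $s\ge\sqrt L$, the function $\log\bP(t/s)$ is $C$-Lipschitz on $t\le k+3$. Hence, for $y\in U$,
\begin{equation}\label{eq:count}
N(t)\asymp q\bP(t/s)\quad\text{for all }t\le k.
\end{equation}

Fix $y\in U$, and write the solution as $u_i=y_i+\alpha_i$ and $l_i=y_i-\alpha_i'$. Put $P_i=1-\bP(\alpha_i)-\bP(\alpha_i')$. Then $P_i\ge\beta$, so all margins $\alpha_i,\alpha_i'$ are positive. Some $y_i$ exceeds $k$, so $V(y)>0=\inf f$. Therefore $\mu>0$ and $\prod_iP_i=\beta$. The optimality conditions are
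\[
\mu\phi(\alpha_i)=2\theta_iP_i,\qquad\mu\phi(\alpha_i')=\theta_iP_i,
\]
where $\theta_i\in(0,1]$ is a subgradient of $(\cdot)_+$ at $y_i+2\alpha_i+\alpha_i'-k$. This last quantity is therefore nonnegative, and $\theta_i=1$ when it is positive.

The conditions give $\alpha_i'^2=\alpha_i^2+2\log2$, and along this curve $\phi(\alpha_i)/P_i$ is strictly decreasing. So the indices with $\theta_i=1$ share the same margins $(\alpha,\alpha')$, and all other margins are larger. Put $k'=k-2\alpha-\alpha'$. If $y_i>k'$, then $\theta_i=1$. Otherwise $\alpha_i\ge\alpha+(k'-y_i)/3$, because $\alpha_i'-\alpha'\le\alpha_i-\alpha$. We have $\bP(\alpha_i)\le-\log P_i\le4\bP(\alpha_i)$, and $\bP(\alpha+t)\le e^{-\alpha t}\bP(\alpha)$ for $t\ge0$. Summing over $i$,
\[
\bP(\alpha)N(k')\le b\le4\bP(\alpha)\int_0^\infty\frac\alpha3e^{-\alpha t/3}N(k'-t)\,dt .
\]
The first inequality gives $\alpha\ge(1-o(1))\sqrt L$. By \eqref{eq:count}, $N(k'-t)\le Ce^{Ct}N(k')$, so the integral is $O(N(k'))$. Hence
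\begin{equation}\label{eq:balance}
\bP(\alpha)N(k')\asymp q\,\bP(\alpha)\bP(k'/s)\asymp1 .
\end{equation}
It follows that $\alpha\le C\sqrt L$, and so $k'\ge k/2$ for large $q$. As a function of $\alpha$, the logarithm of the middle expression in \eqref{eq:balance} has derivative at most $-\alpha+C$. So $\alpha$ varies by $O(L^{-1/2})$ over $U$, and $\mu\asymp1/\phi(\alpha)$ varies by a bounded factor.

Given $Y=y\in\Omega$, the $Z_i$ are independent with laws $\cN(y_i/s^2,\rho^2)$. For each of the $N(k')$ indices with $y_i>k'$, the lower constraint fails when $Z_i>\alpha'$. Since $1/\rho\le1+1/(2\tau^2)$, for large $q$ this has probability at least
\[
\bP\Big(\frac{\alpha'-\sqrt L/(2s)}\rho\Big)\ge\bP\Big(\alpha'-\frac{\sqrt L}{4s}\Big)\ge c\,\bP(\alpha)\,e^{L/(8s)}.
\]
By \eqref{eq:balance}, the conditional probability of feasibility is at most $\exp(-ce^{L/(8s)})$. This tends to $0$, because $s=o(L)$.
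\end{proof}

\subsection{General models and variational posteriors}
We now fix the program and $\xi_0$, and drop Assumptions~\ref{as:gauss} and~\ref{as:price}. Let $V_0(\xi)=\inf\{f(x):\xi\in S_x\}$ be the value of (TP), which is a convex function of $\xi$. Let $Q_n$ be the exact or approximate posterior used in the chance constraint.

\begin{assumption}\label{as:bvm}
There are statistics $\hat\xi_n$ and positive definite matrices $\Sigma,D$ such that, under $\xi_0$, we have $\sqrt n(\hat\xi_n-\xi_0)\Rightarrow\cN(0,\Sigma)$ and $\|Q_n-\cN(\hat\xi_n,D/n)\|_{TV}\to0$ in probability.
\end{assumption}

For the exact posterior in a regular model, this is the Bernstein--von Mises theorem, with $D=\Sigma$ \cite[Chapter 10]{vdV}. For mean-field VB under the conditions of \cite{WB}, $D^{-1}$ is the diagonal part of $\Sigma^{-1}$.

\begin{assumption}\label{as:reg}
The sublevel sets of $f$ in $\cX$ are compact. Some $\bar x\in\cX$ has $\xi_0\in\operatorname{int}S_{\bar x}$. The function $V_0$ is differentiable at $\xi_0$, with $\nabla V_0(\xi_0)\ne0$.
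\end{assumption}

By convexity, the last condition excludes only the minimizers of $V_0$ and a Lebesgue null set.

\begin{theorem}\label{thm:point}
Let Assumptions~\ref{as:cvx}, \ref{as:bvm} and~\ref{as:reg} hold. Let $\hat x_n$ be a measurable minimizer of $f$ subject to $Q_n(S_x)\ge\beta$, whenever one exists, and let $\cC_n(\xi_0)$ be its feasibility probability.
\begin{enumerate}
\item[(i)] If $D=\Sigma$, then $\cC_n(\xi_0)\to\beta$.
\item[(ii)] If $D\succeq\Sigma$, then $\liminf_n\cC_n(\xi_0)\ge\beta$. Otherwise some linear program satisfying the assumptions has $\lim_n\cC_n(\xi_0)<\beta$.
\item[(iii)] For any $D$, if $\|\Pi(\cdot|\nX)-\cN(\hat\xi_n,\Sigma/n)\|_{TV}\to0$ in probability, then $\Pi(S_{\hat x_n}|\nX)-\cC_n(\xi_0)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose coordinates with $\xi_0=0$ and $D=I$. Put $t=n^{-1/2}$, $Z_n=\hat\xi_n/t$ and $a=\nabla V_0(0)$. Choose $\eta_n\downarrow0$ such that the distance in Assumption~\ref{as:bvm} is at most $\eta_n$ with probability tending to one. Consider program \eqref{eq:prog} with cost $f/t$, safe sets $S_x/t$ and level $\beta+\eta_n$. Denote its value by $V_n$, and put
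\[
u_n(y)=V_n(y)-V_0(0)/t-a\cdot y .
\]
A decision feasible at $y$ has $ty\in S_x$, and so costs at least $V_0(ty)/t$. Hence $u_n\ge0$.

For an upper bound, choose $k$ with $\gamma(kS_{\bar x})\ge(1+\beta)/2$. Let $x$ solve (TP) at the parameter $ty/(1-kt)$. The safe set of $(1-kt)x+kt\bar x$ contains $ty+ktS_{\bar x}$, so this decision is strictly feasible at $y$ for large $n$. By differentiability of $V_0$, its cost gives
\[
u_n(y)\le k\,(f(\bar x)-V_0(0))+o(1),
\]
uniformly on bounded sets. Strict feasibility gives multipliers. Solutions exist because $f$ has compact sublevel sets and the probability of $S_x$ is upper semicontinuous in $x$. For the same reason, $\hat x_n$ exists with probability tending to one.

The convex functions $u_n$ thus eventually lie, on any given ball, in an interval that does not depend on the ball. Their subgradients therefore tend to $0$ uniformly on bounded sets. That is, $\zeta_n(y)\to a$. Since $a\neq0$, \eqref{eq:slope} bounds the multipliers away from zero. Let $T_n(y)$ be the recentered safe set of a solution at $y$. By \eqref{eq:mono}, $\cW(T_n(y),T_n(0))\to0$ uniformly on bounded sets.

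Put $\tilde T_n=S_{\hat x_n}/t-Z_n$. The argument for \eqref{eq:near} gives $\cW(\tilde T_n,T_n(Z_n))^2\le8\eta_n$ with probability tending to one. Since $Z_n$ is tight, Lemma~\ref{lem:sets}(c) shows that $\gamma(\tilde T_n\triangle T_n(0))\to0$ in probability. By Blaschke's selection theorem, any subsequence has a further subsequence along which $\gamma(T_n(0)\triangle T)\to0$, for some closed convex $T$ with $\gamma(T)=\beta$.

A convex set that is close enough to $T$ in measure contains any given compact subset of $\operatorname{int}T$. Otherwise, by separation, it would miss a half-ball of fixed radius inside $T$. It also avoids any given compact set disjoint from $T$. Otherwise it would contain the convex hull of a point of that set and a fixed ball in $\operatorname{int}T$, and hence a fixed amount of mass outside $T$. Now $\hat x_n$ is feasible exactly when $-Z_n\in\tilde T_n$, and $\partial T$ is a null set. So, along the subsequence,
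\[
\cC_n(\xi_0)\to\cN(0,\Sigma)(T).
\]
This proves (i). It also proves (iii), since $\Pi(S_{\hat x_n}|\nX)=\cN(0,\Sigma)(\tilde T_n)+o_P(1)$ has the same limit.

For (ii), suppose that $D\succeq\Sigma$. By (F4), $\psi(y)=\Phi^{-1}(\cN(0,\Sigma)(T-y))$ is concave. Let $v$ be its gradient at $0$, and let $H\sim\cN(0,D-\Sigma)$. Then
\[
\beta=\E\Phi(\psi(H))\le\E\Phi(\psi(0)+v\cdot H)=\Phi\Big(\frac{\psi(0)}{\sqrt{1+v^\top(D-\Sigma)v}}\Big).
\]
As $\beta>1/2$, this forces $\psi(0)\ge z_\beta$. Conversely, suppose that $v^\top Dv<v^\top\Sigma v$ for some $v$. Minimize $x\in[-1,1]$ subject to $v\cdot\xi\le x$. The solution is the $\beta$-quantile of $v\cdot\xi$ under $Q_n$, so $\cC_n\to\Phi\big(z_\beta\sqrt{v^\top Dv/v^\top\Sigma v}\big)<\beta$.
\end{proof}

For mean-field VB the matrix $\Sigma^{-1}-D^{-1}$ has trace zero, so $D\succeq\Sigma$ holds only when $\Sigma$ is diagonal. The infeasibility seen in \cite[Example 3.1]{JHR} can therefore persist as a loss of reliability in arbitrarily large samples. Part (iii) gives a way to detect it: optimize with VB, and then evaluate the exact posterior probability of the one resulting safe set, for instance by MCMC. No data need to be held out.

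Differentiability cannot be omitted. At an exact tie in the program of Theorem~\ref{thm:sharp}(i), the feasibility probability is at least $\beta+c$ for every $n$.

\section{Application}\label{sec:app}
\subsection{Optimal Staffing}
We consider a multi-period version of the staffing problem of \cite{JHR}, with continuous staffing levels. There are $m$ periods and $p$ shifts. The matrix $A\in\{0,1\}^{m\times p}$ records which shifts cover which periods, and it has no zero row. The cost $f$ is linear with positive coefficients on $\cX=\R^p_+$. Let $\xi_j$ be the logarithm of the offered load in period $j$. The square-root staffing rule \cite{HW}, with service grade $\nu\ge0$, requires
\[
(Ax)_j\ge e^{\xi_j}+\nu e^{\xi_j/2},\qquad j=1,\dots,m.
\]
Assumption~\ref{as:cvx} holds. Adding $t\ge0$ to every $\xi_j$ multiplies each requirement, and hence the minimal cost, by a factor between $e^{t/2}$ and $e^t$.

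\emph{Exponential data.} Let $\xi_j=\log\lambda_j-\log\lambda_0$, where $\lambda_j$ is the arrival rate in period $j$ and $\lambda_0$ is a common service rate. Observe $n$ independent exponential times for each rate. As in \cite{JHR}, use independent inverse gamma priors and the variational family of products of gamma laws.

For the vector of log-rates, the exact posterior satisfies Assumption~\ref{as:bvm} with $D=\Sigma=I$. So does the VB posterior. Indeed, each posterior factor is proportional to a gamma density of shape $n$ times a bounded function $h(\lambda)=\lambda^{-\alpha}e^{-\alpha'/\lambda}$. The Kullback--Leibler divergence of that gamma law from the factor is $\log\E h-\E\log h$, with expectations under the gamma law. It tends to zero. The VB optimum has no larger divergence, and Pinsker's inequality applies.

By the scaling property, $\nabla V_0$ is nonzero wherever it exists. Theorem~\ref{thm:point} now shows that, for almost every vector of rates, both the (BJCCP) and the (VBJCCP) schedules meet all $m$ requirements with probability tending to exactly $\beta$.

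\emph{Many periods.} Suppose instead that a Gaussian forecast $Y\sim\cN(\xi_0,\Sigma/n)$ is available, where $\Sigma$ is any known nonsingular correlation matrix. Use a flat prior, and let $m\ge2$ and $n\ge4\log(mn)$. Fix any $\bar\xi$, and take
\[
\Omega=\{y:\|y-\bar\xi\|_\infty\le1\},\qquad 1+\tau^2=\frac n{2\log(mn)} .
\]
A union bound gives $\Pp(Y\notin\Omega)\le2/n$. By rescaling schedules, $V$ stays within a factor $e^2$ of $V(\bar\xi)$ on $U$. The derivatives in Proposition~\ref{prop:price}(b) lie between $V(y)/(2\sqrt n)$ and $V(y)/\sqrt n$. So $\kappa\le2e^4N_m/\phi(z_\beta)$, and Theorem~\ref{thm:main} gives
\[
\int(\cC-\beta)^2d\Gamma_\tau\le C\,\log(2m)\,\log\log(16m)\,\sqrt{\frac{\log(mn)}n}.
\]
The bound is uniform over shift structures, wages and forecast correlations. The number of periods may be far larger than $n$.

\section{Conclusion}
For jointly convex programs in the Gaussian model, with a multiplier of moderate range, the level $\beta$ of a Bayesian chance constraint is close to the frequentist reliability of the optimized decision at most parameter values. For a multiplier that varies by a bounded factor, this holds once $n\gg q$, or once $n\gg\log^2m$ for uncertain right-hand sides, and neither condition can be weakened. In fixed dimension, the conclusion extends to regular models at points where the nominal value has a nonzero gradient and Slater's condition holds.

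Several questions remain. We do not know whether the factor $1+\log\kappa$ is optimal. For right-hand side uncertainty we have identified the threshold, but not the exact rate above it. Our finite sample bounds require a Gaussian statistic. Finally, integer decisions and constraints that are bilinear in $(x,\xi)$ fall outside Assumption~\ref{as:cvx}.

\section{Proofs}\label{sec:proofs}
We first record a consequence of (F1). Let $(X_0,X_1)$ be the optimal coupling of $\gamma(\cdot|T_0)$ and $\gamma(\cdot|T_1)$, and let $r_t$ be the density of $X_t$ with respect to $\gamma$. Since $|X_t|^2=(1-t)|X_0|^2+t|X_1|^2-t(1-t)|X_1-X_0|^2$, almost surely
\begin{equation}\label{eq:disp}
\log r_t(X_t)\le-(1-t)\log\gamma(T_0)-t\log\gamma(T_1)-\tfrac12t(1-t)|X_1-X_0|^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $0<t<1$, $x_t=(1-t)x+tx'$ and $y_t=y-\frac t{1-t}(y'-y)$, so that $(1-t)y_t+ty'=y$. Apply \eqref{eq:disp} with $T_0=S_x-y_t$ and $T_1=S_{x'}-y'$. By Assumption~\ref{as:cvx}, $X_t\in S_{x_t}-y$. Jensen's inequality therefore gives $\E\log r_t(X_t)\ge R(x_t,y)$, and so
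\[
R(x_t,y)\le(1-t)R(x,y_t)+tR(x',y')-\tfrac12t(1-t)\,\cW(T_0,T_1)^2 .
\]
Insert this in \eqref{eq:mult} at $x_t$, and use the convexity of $f$:
\begin{align*}
V(y)\le{}&(1-t)\big[f(x)+\mu(R(x,y_t)-b)\big]+t\big[f(x')+\mu(R(x',y')-b)\big]\\
&-\tfrac\mu2t(1-t)\,\cW(T_0,T_1)^2 .
\end{align*}
The function $R(x,\cdot)$ is smooth, and $\mu(R(x,y)-b)=0$. So the first term equals $(1-t)V(y)-t\,\zeta\cdot(y'-y)+o(t)$. Subtract $(1-t)V(y)$, divide by $t$, and let $t\downarrow0$. The measures $\gamma(\cdot|T_0)$ converge weakly to $\gamma(\cdot|S_x-y)$, and the Wasserstein distance is weakly lower semicontinuous. This proves the first inequality.

Taking $x'$ feasible at $y'$ shows that $\zeta$ is a subgradient. Adding the inequalities at $y$ and at $y'$ gives \eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
We have $\E|G|\le\sqrt q$ and
\[
2N_m\,\E\max_j|a_j\cdot G|\le2N_m\sqrt{2\log(2m)}\le11\log(2m).
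\]

(a) On each line parallel to $v$, the set $T\triangle(T+v)$ consists of at most two intervals, each of length at most $|v|$. Its measure is therefore at most $2|v|/\sqrt{2\pi}\le|v|$. In the polyhedral case, $T$ and $T+v$ both lie between the polyhedra with right-hand sides $t_j\pm\max_k|a_k\cdot v|$, and (F2) applies.

(b) Since $0\in T$, we have $T\subseteq T/\rho$. The vector $\rho(W+G/\tau)$ has law $\gamma$, so $\gamma(T)=\E\gamma(T/\rho-G/\tau)$. By (a), $\gamma(T/\rho)-\gamma(T)\le\omega/\tau$. Apply (a) once more to translate $T/\rho$ by $v/\tau$.

(c) By (F2) or (F3), $\gamma(T^\epsilon\setminus T)\le4\sqrt\omega\,\epsilon$. Markov's inequality for the optimal coupling gives $\gamma(T'\setminus T^\epsilon)\le\cW^2/\epsilon^2$. Exchanging the roles of $T$ and $T'$,
\[
\gamma(T\triangle T')\le2\big(4\sqrt\omega\,\epsilon+\cW^2/\epsilon^2\big).
\]
The choice $\epsilon^3=\cW^2/(4\sqrt\omega)$ gives $4(16\,\omega\cW^2)^{1/3}\le11(\omega\cW^2)^{1/3}$.

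(d) We follow Loeper's argument \cite{Loeper}. By \eqref{eq:disp}, $r_t\le1/\beta$ almost everywhere. So, for a polynomial $\varphi$,
\[
\int\varphi\,(\In_{T'}-\In_T)\,d\gamma=\beta\int_0^1\E\big[\nabla\varphi(X_t)\cdot(X_1-X_0)\big]dt\le\sqrt\beta\,\|\nabla\varphi\|_{L^2(\gamma)}\,\cW(T,T').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
(a) Inserting the two decisions in \eqref{eq:mult} gives $0\le\Delta_+-\mu b/2$ and $0\le-\Delta_-+\mu H$.

(b) Let $T_t=\{w:a_j\cdot(y+w)\le h_j(x)+t\ \forall j\}$. We have $J(0)=V(y)$, and \eqref{eq:mult} gives
\[
J(t)-J(0)\ge\mu\log\big(\gamma(T_t)/\beta\big)
\]
for $t$ near $0$. For $t>0$, (F3) gives $\gamma(T_t)\ge\Phi(z_\beta+t)$. For $t<0$, (F2) gives $\gamma(T_t)\ge\beta-N_m|t|$. Letting $t\to0$ from each side proves the two bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
Write $F=\sum_{i\ge0,\,j\ge1}F_{ij}$, where $F_{ij}$ has Hermite degree $i$ in $g$ and $j$ in $w$. Then
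\[
\E\|F(G,\cdot)-F(G_\delta,\cdot)\|_{-1}^2=2\sum_{i,j}\big(1-(1-\delta)^i\big)\frac{\|F_{ij}\|_2^2}j .
\]
By Fatou's lemma,
\begin{equation}\label{eq:sob}
\sum_{i,j}\frac{1+i}j\,\|F_{ij}\|_2^2\le\E\|F(G,\cdot)\|_{-1}^2+\mathcal E(F).
\end{equation}

Let $\sigma=(1+\tau^2)^{-1/2}$ and $\rho=\tau\sigma$. Take $\psi=\sum_k\psi_k\in L^2(\gamma)$ of norm one, and put $\Psi(g,w)=\psi(\rho g+\sigma w)$. Replace $G$ and $W$ by copies with correlations $u$ and $v$. This replaces $\rho G+\sigma W$ by a copy with correlation $\rho^2u+\sigma^2v$. Therefore
\[
\sum_{i,j}u^iv^j\|\Psi_{ij}\|_2^2=\sum_k(\rho^2u+\sigma^2v)^k\|\psi_k\|_2^2,
\]
and so $\|\Psi_{ij}\|_2^2=\binom{i+j}j\rho^{2i}\sigma^{2j}\|\psi_{i+j}\|_2^2$. Since $\binom kj\frac j{k-j+1}=\binom k{j-1}$,
\[
\sum_{i,j}\frac j{1+i}\|\Psi_{ij}\|_2^2=\frac{\sigma^2}{\rho^2}\sum_k\|\psi_k\|_2^2\sum_{j=1}^k\binom k{j-1}\rho^{2(k-j+1)}\sigma^{2(j-1)}\le\frac1{\tau^2}.
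\]
By the Cauchy--Schwarz inequality, $(\E[F\Psi])^2$ is at most $\tau^{-2}$ times the left side of \eqref{eq:sob}. The supremum of $(\E[F\Psi])^2$ over $\psi$ is the squared norm of $\E[F|\tau G+W]$, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{JHR} P.~Jaiswal, H.~Honnappa and V.~A.~Rao. Bayesian joint chance constrained optimization: approximations and statistical consistency. arXiv:2106.12199, 2021.
\bibitem{Prekopa} A.~Pr\'ekopa. \emph{Stochastic Programming}. Kluwer, 1995.
\bibitem{LA} J.~Luedtke and S.~Ahmed. A sample approximation approach for optimization with probabilistic constraints. \emph{SIAM J. Optim.} 19, 2008.
\bibitem{LQ} H.~Lam and H.~Qian. Combating conservativeness in data-driven optimization under uncertainty: a solution path approach. arXiv:1909.06477, 2019.
\bibitem{SRC} R.~Thind, Y.~Sun, L.~Liang and H.~Yang. Selected-risk calibration for feasibility at returned decisions. arXiv:2611.10050, 2026.
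\bibitem{CG} M.~C.~Campi and S.~Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.} 19, 2008.
\bibitem{Gupta} V.~Gupta. Near-optimal Bayesian ambiguity sets for distributionally robust optimization. \emph{Management Sci.} 65, 2019.
\bibitem{BMF} M.~S.~Balch, R.~Martin and S.~Ferson. Satellite conjunction analysis and the false confidence theorem. \emph{Proc. R. Soc. A} 475, 2019.
\bibitem{KMPV} T.~Kitagawa, J.~L.~Montiel Olea, J.~Payne and A.~Velez. Posterior distribution of nondifferentiable functions. \emph{J. Econometrics} 217, 2020.
\bibitem{Woodroofe} M.~Woodroofe. Very weak expansions for sequential confidence levels. \emph{Ann. Statist.} 14, 1986.
\bibitem{ZJ} T.~Zrnic and M.~I.~Jordan. Post-selection inference via algorithmic stability. \emph{Ann. Statist.} 51, 2023.
\bibitem{McCann} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.
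\bibitem{Loeper} G.~Loeper. Uniqueness of the solution to the Vlasov--Poisson system with bounded density. \emph{J. Math. Pures Appl.} 86, 2006.
\bibitem{Ball} K.~Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} 10, 1993.
\bibitem{Nazarov} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, Springer, 2003.
\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
\bibitem{Borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 1975.
\bibitem{Ehrhard} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 1983.
\bibitem{vdV} A.~W.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
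\bibitem{WB} Y.~Wang and D.~M.~Blei. Frequentist consistency of variational Bayes. \emph{J. Amer. Statist. Assoc.} 114, 2019.
\bibitem{HW} S.~Halfin and W.~Whitt. Heavy-traffic limits for queues with many exponential servers. \emph{Oper. Res.} 29, 1981.
\end{thebibliography}

\end{document}
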